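# Drift Replaces Exploration: Greedy Deferral in Switching State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-to-defer for time series, the target is always observed, but an expert is observed only when consulted. Existing guarantees for greedy routing use an oracle that shares the router's history, so they do not show that the router stays informed. We prove that it does, in a known switching state-space model with drift variance of order $\varepsilon$ per round and a rich pool of experts. The condition is a Kalman rank condition between the target's loading and the drift covariance, and it holds for almost every covariance. Under it, one scalar target lets greedy routing track a state of any fixed dimension. The regret per round against an oracle that sees the state is $\varepsilon^{1/4}$, up to logarithms when regimes are hidden. The exponent is sharp in dimension three and above. For one regime with common persistence, the rank condition is also necessary. The bound is uniform in time when regimes are long and persistence is nearly common. For general contractive dynamics, it holds over horizons of order $1/\varepsilon$ after a short archive.

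## 1 Introduction

Learning-to-defer (L2D) decides, for each input, between an internal prediction and the prediction of an expert (Madras et al., 2018; Mozannar and Sontag, 2020). In a time series the best expert changes, and the router sees only the experts it selects. Bandit algorithms respond by deliberately consulting experts they believe to be worse.

Montreuil et al. (2026) propose to dispense with this exploration. Their method, L2D-SLDS, fits a switching state-space model to an archive and always selects the action of least predicted cost. They prove sublinear regret when the candidate models are accurate and either live errors control cost differences or the archive separates the candidates. Their oracle, however, has only the router's information. Once the model is known and filtered exactly, greedy routing has zero regret against that oracle, however little it knows about the current state. The central question therefore remains open: *after the archive has become stale, does a router that never explores still know which expert is best?*

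Counting channels suggests that it does not, since each round reveals two numbers while the state drifts in $d$ directions. We show that the drift supplies the missing information. Let $c$ be the target's loading and $Q$ the drift covariance. Tracking the state along $c$ makes the estimate fluctuate along $Qc$. The greedy choice follows the estimate, so its feedback reveals the state along $Qc$. The estimate then fluctuates along $Q^2c$, and the process continues.

**Contributions.**

**i) Greedy routing approaches a clairvoyant oracle.** Suppose that $c,Qc,\dots,Q^{d-1}c$ span the state space in every regime, and that the regimes have distinct target noise levels. Greedy routing then has regret $\widetilde O(\varepsilon^{1/4})$ per round against an oracle that sees the state, and hence against every non-myopic policy (Theorem 1).

**ii) An exact criterion.** For one regime with common persistence and a stationary prior, the regret vanishes with $\varepsilon$ if and only if this rank condition holds (Theorem 1 and Proposition 2).

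**iii) A sharp exponent.** For $d\ge3$, any router whose same-history regret is $O(\sqrt\varepsilon)$ loses at least order $\varepsilon^{1/4}$ to the clairvoyant oracle (Theorem 3).

**iv) Tracking without an excitation assumption.** A Kalman filter tracks the whole state whenever its second channel is approximately aligned with its own estimate (Theorem 5). This also covers linear rewards and the squared error of biased experts.

## 2 Related Work

**Learning-to-defer.** Sequential deferral has been studied with changing pools (Duy et al., 2026) and drifting experts (Mou et al., 2026). We take the feedback protocol, the switching shared state, and the greedy rule from Montreuil et al. (2026). They analyze the choice among candidate models. We fix the model and analyze the information that greedy routing collects about its state.

**Exploration-free learning.** For a fixed parameter, greedy rules succeed under diverse or smoothed contexts (Kannan et al., 2018; Bastani et al., 2021), or with many near-optimal arms (Bayati et al., 2020). Slivkins et al. (2025) characterize success for finite stationary reward structures.

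Certainty-equivalent control can converge to a wrong estimate (Lai and Robbins, 1982). Keskin and Zeevi (2018) show, for one unknown sensitivity parameter, that drift away from the uninformative point can prevent this.

The closest work is by Gornet et al. (2025), who study greedy Kalman prediction in linear bandits and observe that filter innovations act as implicit exploration. Their regret per round is bounded through the largest steady-state covariance of a single arm. With common persistence and $d\ge2$, that covariance remains of order one as the drift slows.

**Filtering and excitation.** Classical tracking bounds assume that the regressors are exciting (Guo, 1990), and adaptive loops without excitation can exhibit bursts (Anderson, 1985). Our proof allows such bursts. It passes from one direction to the next through mixed quadratic terms, a device borrowed from hypocoercivity (Villani, 2009) and applied here to the square of a random Riccati solution.

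## 3 Background

### 3.1 Deferral to Linear Experts

An expert is a vector $x\in\mathbb R^d$, and $x=0$ is the internal forecast. A latent state $g_t\in\mathbb R^d$ describes the currently ideal expert. For $x\ne0$, the cost is
$$
C_{t,x}=C_{t,0}+|x|^2-2(x^\top g_t+n_t'),\qquad n'_t\sim\mathcal N(0,1).
$$
Given the state, the expected cost is $|x-g_t|^2$ plus a term independent of $x$.

This mean arises from squared error. Suppose the internal error is $g_t^\top s_t$ plus independent noise, where $s_t$ is a centered isotropic signal seen only by the experts, and expert $x$ corrects the forecast by $x^\top s_t$. Consulting $x$ then changes the expected squared error by $|x|^2-2x^\top g_t$. The Gaussian cost noise is a modeling assumption.

### 3.2 Switching State-Space Models

A hidden Markov chain $z_t\in\{1,\dots,M\}$ leaves its current regime with probability at most $\nu\varepsilon$ per round. The state, the target channel, and the channel of the selected expert $x_t$ are
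$$
\begin{aligned}
g_{t+1}&=(I-\varepsilon A_{z_t})g_t+\sqrt\varepsilon\,Q_{z_t}^{1/2}\zeta_t,\\
r_t&=c^\top g_t+\sigma_{z_t}n_t,\qquad o_t=x_t^\top g_t+n'_t .
\end{aligned}\tag{1}
$$
Here $Q_j\succ0$ and $\sigma_j>0$. The noises $\zeta_t,n_t,n'_t$ are standard Gaussian. Given the archive, $g_1\sim\mathcal N(m_1,P_1)$ with $P_1\succ0$. The initial state, the noises, and the regime chain are mutually independent.

For a fixed $B$, we assume
$$
A_j+A_j^\top\succeq I/B,\qquad \|A_j\|,\ \nu,\ |m_1|,\ \operatorname{tr}P_1\le B .
$$
Constants depend only on $d,M,B,c,(Q_j),(\sigma_j)$. Throughout, $\varepsilon$ is smaller than such a constant, $T\ge1/\varepsilon$, and $L=\log(1/\varepsilon)$.

## 4 Greedy Routing under Drift

### 4.1 Selective Access and Two Oracles

The router knows the parameters of (1). Its information $\mathcal P_t$ consists of its past actions, the past values of $r$ and $o$, and any independent randomization. Write $\hat g_t=\mathbb E[g_t\mid\mathcal P_t]$.

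The available pools $\mathcal X_t\subseteq\mathbb R^d$ form an arbitrary fixed sequence of closed sets containing zero. They have *mesh* $h\in[0,1]$ if each comes within distance $h$ of every point of norm at most $L$. This includes finite, changing pools, as well as $\mathcal X_t=\mathbb R^d$ with $h=0$. The *greedy router* minimizes conditional expected cost, so it selects a point of $\mathcal X_t$ nearest to $\hat g_t$.

We distinguish two average regrets:
$$
S_T=\frac1T\sum_{t=1}^T\mathbb E|x_t-\hat g_t|^2,\qquad
R_T=\frac1T\sum_{t=1}^T\mathbb E|x_t-g_t|^2 .
$$
For the full pool, $S_T$ is the regret against the same-history oracle, and greedy routing makes it zero. The quantity $R_T$ is the regret against an oracle that sees $g_t$ and may use any expert. It bounds the regret against every other policy.

### 4.2 A Rank Condition on the Drift

**Assumption 1 (Rank condition).** For every regime $j$, the vectors $c,Q_jc,\dots,Q_j^{d-1}c$ span $\mathbb R^d$.

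Equivalently, $Q_j$ has simple eigenvalues and no eigenvector orthogonal to $c$. For $c\ne0$, this holds for almost every $Q_j$.

The condition does not make the state observable from the target. If $A_j$ is a multiple of the identity, the dynamics never rotate an unobserved direction into an observed one. The target and any fixed expert then leave $d-2$ directions with error of order one. The additional information must come from the feedback between the estimate and the action.

The horizon of the guarantee depends on
$$
\chi=\nu+\max_j\|A_j-a_jI\|,\qquad a_j=\operatorname{tr}A_j/d .
$$
This is small when regimes are long and all coordinates have nearly the same persistence. For a constant $\chi_0>0$ given by the proof, put
$$
\Gamma_T=1\ \text{ if }\chi\le\chi_0,\qquad \Gamma_T=e^{2\chi\varepsilon T/\chi_0}\ \text{ otherwise}.
$$

### 4.3 Information and Regret

**Theorem 1 (Greedy regret against the clairvoyant oracle).** *Suppose Assumption 1 holds, $\sigma_1,\dots,\sigma_M$ are distinct, and the pools have mesh $h$. Then the greedy router satisfies*
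$$
R_T\le C\,\Gamma_T\left(\varepsilon^{1/4}L^4+h+\frac{(\operatorname{tr}P_1)^2}{\varepsilon T}\right).\tag{2}
$$
*For $M=1$, the factor $L^4$ can be omitted.*

The three terms account for drift, the resolution of the pool, and initial uncertainty. When $\chi\le\chi_0$, the bound holds over arbitrarily many regime changes, and the initial term disappears in the long run. The next two results show that the rank condition cannot be dropped and the exponent cannot be improved.

**Proposition 2 (An invariant subspace traps the router).** *Let $\mathcal X_t=\mathbb R^d$. Suppose a proper subspace contains $c$ and $m_1$ and is invariant under $P_1$ and all $Q_j,A_j,A_j^\top$. Then the greedy router has $R_T\ge1/C$.*

**Theorem 3 (The price of not exploring).** *For $d\ge3$, every router satisfies*
$$
R_T\ge\frac1C\left(S_T+\sqrt{\frac{\varepsilon}{\sqrt\varepsilon+S_T}}\right).
$$

Thus $S_T=O(\sqrt\varepsilon)$ forces $R_T\ge\varepsilon^{1/4}/C$. Minimizing over $S_T$ shows that deliberate exploration can improve the rate at most to $\varepsilon^{1/3}$.

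**Corollary 4 (Sharp rates).** *Let $d\ge3$ and $\mathcal X_t=\mathbb R^d$, and use the greedy router.*

*(i) Let $M=1$ and $A_1=aI$, and let $g_1$ have the stationary law. For all $T\ge\varepsilon^{-5/4}$, we have $R_T\asymp\varepsilon^{1/4}$ if Assumption 1 holds, and $R_T\asymp1$ otherwise.*

*(ii) Under the hypotheses of Theorem 1, for any $\chi$, let $T=\lceil1/\varepsilon\rceil$ and $\operatorname{tr}P_1\le T^{-1/8}$. The cumulative regret lies between $T^{3/4}/C$ and $CT^{3/4}\log^4T$.*

The archive needed in (ii) is short. In one regime, averaging $d$ fixed, linearly independent experts over the last $N\le\varepsilon^{-1/2}$ dates gives $\operatorname{tr}P_1=O(1/N)$.

### 4.4 Tracking by an Aligned Filter

Theorem 1 follows from a result about the filter alone. Let $\mathcal F_t$ be generated by $\mathcal P_t$ and $z_1,\dots,z_t$. Given $\mathcal F_t$, the state has a Gaussian law $\mathcal N(m_t,P_t)$. When $M>1$, this filter is available only to the analysis. Put $t_0=\lceil\varepsilon^{-1/2}\rceil$.

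**Theorem 5 (Alignment implies tracking).** *Suppose Assumption 1 holds. Let $x_t\in\mathbb R^d$ and $\alpha_t\in\mathbb R$ be $\mathcal F_t$-measurable, and put $\eta_t=m_t-\alpha_tx_t$. Assume that, for some $\Delta\ge\sqrt\varepsilon$,*
$$
|\alpha_t|\le1+|m_t|^2+|\eta_t|,\qquad
\sum_{t_0<t\le T}\mathbb E(|\eta_t|^2-\Delta)_+\le T\Delta^2 .
$$
*Then*
$$
\frac1T\sum_{t=1}^T\mathbb E\operatorname{tr}P_t\le C\,\Gamma_T\left(\sqrt\Delta+\frac{(\operatorname{tr}P_1)^2}{\varepsilon T}\right).
$$

To see the idea, let $D_t$ be the covariance removed at round $t$. It is also the covariance of the estimate's update. An aligned filter learns the directions in which its estimate moves, so $P_tD_t$ should be small. If it were zero and mean reversion were absent, the Riccati recursion would give
$$
P_{t+1}^2-P_t^2\approx\varepsilon(QP_t+P_tQ),
$$
in which the actions no longer appear. Evaluating this relation between $v$ and $Qv$ bounds the average error along $Qv$ through the error along $v$. Appendix B makes this precise, including rounds on which the covariance collapses abruptly.

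**Corollary 6 (Other costs).** *Assume the model conditions of Theorem 1, and let $\mathcal B$ denote the right side of (2) with $h=0$.*

*(i) For rewards $x^\top g_t$ on the unit ball, the greedy rule has average clairvoyant regret at most $C\sqrt{\mathcal B}$.*

*(ii) Let $M=1$. Suppose every round consults an expert $x\in\mathbb R^d$, observes its residual $1+x^\top g_t+n'_t$, and pays the squared residual plus a fee $|x|^2$. The rule minimizing conditional expected cost has average clairvoyant regret at most $C\mathcal B$, without the factor $L^4$.*

In (ii), as in L2D-SLDS, the predicted cost includes posterior variance. The rule therefore avoids uncertain experts, and it still tracks the state.

## 5 Conclusion

Under a generic rank condition, drift and one free signal keep a greedy router informed about the whole shared state, at the sharp rate $\varepsilon^{1/4}$ up to logarithms.

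The analysis assumes known parameters, exact filtering, and a rich pool. It does not cover the private states, bounded link, or moment-matching filter of L2D-SLDS. The constants produced by the proof grow doubly exponentially with $d$. We leave open whether a bound uniform in time holds for generic dynamics with large $\chi$.

## Appendix A. Notation and Reading Guide

Appendix B proves the tracking theorem. Appendix C controls the effect of hiding the regimes and derives the regret bounds. Appendix D proves the lower bounds. We write $X\lesssim Y$ or $X=O(Y)$ for a bound with a constant as in Section 3.2.

**The filter given the regimes.** Put $F_t=I-\varepsilon A_{z_t}$, and let $H_t$ have rows $c^\top/\sigma_{z_t}$ and $x_t^\top$. The Kalman recursion is
$$
\begin{gathered}
D_t=P_tH_t^\top(I+H_tP_tH_t^\top)^{-1}H_tP_t,\qquad P_t^+=P_t-D_t,\\
m_{t+1}=F_t(m_t+\xi_t),\qquad P_{t+1}=F_tP_t^+F_t^\top+\varepsilon Q_{z_t},
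\end{gathered}\tag{3}
$$
where $\xi_t\mid\mathcal F_t\sim\mathcal N(0,D_t)$ and $0\preceq D_t\preceq P_t$. Write $p_t=\operatorname{tr}P_t$ and $p_t(v)=v^\top P_tv$.

The singular values of $F_t$ lie in $[1-C\varepsilon,1-\varepsilon/C]$, so $p_t\lesssim1$ on every path. Given the regimes, $g_t$ is Gaussian with bounded mean and covariance. That covariance is at least $I/C$ for $t\ge1/(2\varepsilon)$. By Jensen's inequality, every conditional expectation of $g_t$ has $q$th moment norm $O(\sqrt q)$. This applies to $m_t$, $m_t+\xi_t$, and $\hat g_t$.

**Path energy.** Given $\mathcal F_t$, the path $(g_1,\dots,g_t)$ is Gaussian, and its precision has the quadratic form
$$
\mathcal E_t(\phi)=\phi_1^\top P_1^{-1}\phi_1+\sum_{s<t}\Big\{|H_s\phi_s|^2+\varepsilon^{-1}\big|Q_{z_s}^{-1/2}(\phi_{s+1}-F_s\phi_s)\big|^2\Big\}.
$$
The precision of the last coordinate is a Schur complement. Hence, for every path $\phi$,
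$$
|\phi_t|^2/p_t\le\phi_t^\top P_t^{-1}\phi_t\le\mathcal E_t(\phi).\tag{4}
$$

## Appendix B. Tracking by an Aligned Filter

### B.1 Windows and Discounted Averages

We first prove a discounted bound. Take $\ell>0$, $\kappa\in(0,1]$, and an even window length $w$. Put $\delta=\varepsilon w$ and $b=\ell\varepsilon$, and assume
$$
\sqrt\varepsilon\le\delta\le1,\qquad \ell\delta\le1/2 .
$$
In particular, $1/w\le\delta$. **Constants in B.1–B.4 do not depend on $\ell$, $\kappa$, $w$, or $\chi$.**

For a process $Y_t$, let $\langle Y_t\rangle=b\sum_{t\ge1}(1-b)^{t-1}\mathbb EY_t$. This is an expectation over paths and dates, so Hölder's inequality applies to it. For $k\le w$, we have $(1-b)^k\ge1-\ell\delta\ge1/2$ and
$$
\langle Y_t\rangle=(1-b)^k\langle Y_{t+k}\rangle+b\sum_{t\le k}(1-b)^{t-1}\mathbb EY_t .\tag{5}
$$
For $Y\ge0$, this gives $\langle Y_{t+k}\rangle\le(1+2\ell\delta)\langle Y_t\rangle$ and $\langle Y_t-Y_{t+k}\rangle\le b\sum_{t\le k}\mathbb EY_t$. For $k=1$, it reads
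$$
(1-b)\langle Y_{t+1}-Y_t\rangle=b\,(\langle Y_t\rangle-\mathbb EY_1).\tag{6}
$$

We assume the bound on $\alpha_t$ in Theorem 5, together with
$$
|\eta_t|\le\sqrt{\kappa\delta}+\rho_t,\qquad \rho_t\ge0,\qquad\langle\rho_t^2\rangle\le\delta^2.\tag{7}
$$
The initial filter may be random here. We use only the moment bounds of Appendix A and a deterministic bound $p_1\le p_*\lesssim1$. Define
$$
\tau=\langle p_t\rangle,\qquad \theta=(1+\ell)\sqrt\delta+\ell p_*^2,\qquad
\bar\theta=\theta+\chi\langle p_t^2\rangle+\sqrt\kappa\,\tau .
$$
Our aim is to prove $\tau\lesssim\bar\theta$.

Unless indicated otherwise, sums over $s$ run over the window $t\le s<t+w$. Let
$$
D_{t,s}=\sum_{t\le i<s}D_i,\qquad V_t=\operatorname{tr}D_{t,t+w},\qquad V_t(v)=v^\top D_{t,t+w}v .
$$
By (3),
$$
P_s=P_t-D_{t,s}+O(\delta),\qquad t\le s\le t+w .\tag{8}
$$
Thus $p_s$ and $V_t$ are at most $p_t+C\delta\lesssim1$.

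Given $\mathcal F_t$, a switch within the next $k$ steps has probability at most $\nu\varepsilon k$. Therefore
$$
\big\langle(p_t+\delta)^2\,\mathbf 1\{z\text{ is not constant on }[t,t+k]\}\big\rangle\lesssim\varepsilon k\,\bar\theta .\tag{9}
$$

We also use the following consequence of Burkholder (1973, Theorem 21.1). Martingale differences $X_s$ with conditional variances $\varsigma_s^2$ satisfy
$$
\mathbb E\Big(\sum X_s\Big)^4\lesssim\mathbb E\Big(\sum\varsigma_s^2\Big)^2+\sum\mathbb EX_s^4 .
$$
For conditionally Gaussian differences, the last sum is at most three times the preceding term. Hence $Z=\sum_s\omega_{s-t}\xi_s$, with deterministic $|\omega_k|\le1$, satisfies
$$
\begin{gathered}
\mathbb E[|Z|^2\mid\mathcal F_t]\le\mathbb E[V_t\mid\mathcal F_t],\qquad
\mathbb E[|Z|^4\mid\mathcal F_t]\lesssim\mathbb E[V_t^2\mid\mathcal F_t],\\
\mathbb E[(v^\top Z)^4\mid\mathcal F_t]\lesssim\mathbb E[V_t(v)^2\mid\mathcal F_t].
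\end{gathered}\tag{10}
$$

### B.2 Budgets for Covariance Reduction

A large reduction in covariance requires a large covariance to have accumulated first. To express this, fix a regime $j$. Put $\iota_t=\mathbf 1\{z_t=j\}$ and $\tau_j(v)=\langle\iota_tp_t(v)\rangle$. The vectors $u,v$ below are deterministic and of bounded norm.

**Lemma 7 (Reduction budgets).**

*(a) $\langle(1+|m_t|^2)^2V_t\rangle\lesssim(1+\ell)\delta$.*

*(b) $\langle V_t^2\rangle+\langle p_tV_t\rangle\lesssim\delta(\tau+\theta)$, and $\ell\langle p_t^2\rangle\lesssim\tau+\theta$.*

*(c) $\langle\iota_tV_t(v)^2\rangle\lesssim\delta(\tau_j(v)+\bar\theta)$, and $\ell\langle\iota_tp_t(v)^2\rangle\lesssim\tau_j(v)+\bar\theta$.*

*Proof.* (a) By (3), $\mathbb E[|m_{s+1}|^2\mid\mathcal F_s]\ge(1-C\varepsilon)(|m_s|^2+\operatorname{tr}D_s)$. Iterate over the window and apply Jensen's inequality to $Y_t=(1+|m_t|^2)^3$:
$$
(1+C\delta)\,\mathbb E[Y_{t+w}\mid\mathcal F_t]\ge\big(1+|m_t|^2+\mathbb E[V_t\mid\mathcal F_t]\big)^3 .
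$$
Since $\mathbb EY_t\lesssim1$, expanding the cube gives
$$
\mathbb E[(1+|m_t|^2)^2V_t]\le C\delta+\mathbb EY_{t+w}-\mathbb EY_t .\tag{11}
$$
Averaging and using (5) proves (a). Inequality (11) itself holds for any actions and any integer $w\ge1$ with $\delta=\varepsilon w\le1$.

(b) By (8), $0\le V_t\le p_t+C\delta-p_{t+w}$. Both $V_t$ and $p_t$ are at most $p_t+C\delta+p_{t+w}$. Multiplying gives
$$
\max\{V_t^2,\ p_tV_t\}\le p_t^2-p_{t+w}^2+C\delta(p_t+\delta).
$$
By (5), $\langle p_t^2-p_{t+w}^2\rangle\lesssim\ell\delta(p_*+\delta)^2\lesssim\delta\theta$. This proves the first bound. For the second, apply (6) to the inequality $p_{t+1}^2-p_t^2\le C\varepsilon(p_t+\varepsilon)$.

(c) The same pathwise inequalities hold for $p_t(v)$ and $V_t(v)$. Multiply them by $\iota_t$. Replacing $\iota_tp_{t+k}(v)^2$ by $\iota_{t+k}p_{t+k}(v)^2$ changes the average by $O(\varepsilon k\bar\theta)$, by (9). Now argue as in (b), with $k=w$ and $k=1$. ∎

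### B.3 What a Window Reveals

The first lemma holds on every path, so its coefficients may depend on the entire trajectory.

**Lemma 8 (Combinations of consulted experts).** *We have $p_{t+w}(c)\lesssim\delta$. For any real numbers $\pi_s$, put $y=\sum_s\pi_sx_s$ and $\Lambda^2=w\sum_s\pi_s^2(1+|x_s|^2)$. Then*
$$
|P_{t+w}\,y|\lesssim\Lambda\big(\delta+\sqrt{\delta V_t}\big).
$$

*Proof.* The covariance recursion depends only on $P_t$, the regimes, and the actions. Freeze these and the $\pi_s$ at their realized values. Consider the auxiliary Gaussian model (1) with this deterministic design and with $g_t\sim\mathcal N(0,P_t)$. It has the same matrices $P_s$ and $D_s$. All covariances in this proof refer to it.

Write $g=g_{t+w}$. The difference $g-g_s$ equals an $O(\delta)$ matrix applied to $g_s$, plus independent noise with covariance $O(\delta)$. Hence $\operatorname{Cov}(g-g_s)$ and $\operatorname{Cov}(g,g-g_s)$ are both $O(\delta)$. Now
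$$
\sum_s\pi_so_s=y^\top g+N,\qquad N=\sum_s\pi_s\{n'_s+x_s^\top(g_s-g)\}.
$$
We have $\sum_s\pi_s^2\le\Lambda^2\delta$ and $\sum_s|\pi_s||x_s|\le\Lambda$. It follows that $\operatorname{Var}N\lesssim\Lambda^2\delta$ and $|\operatorname{Cov}(g,N)|\lesssim\Lambda\delta$.

Let $\tilde g$ be the conditional mean of $g$ given the window's observations. The error $g-\tilde g$ is uncorrelated with $\sum_s\pi_so_s$, and its covariance with $g$ is $P_{t+w}$. Thus
$$
P_{t+w}\,y=\operatorname{Cov}(\tilde g,N)-\operatorname{Cov}(g,N).
$$
By (3) and $\|F_s\|\le1$, we have $\operatorname{tr}\operatorname{Cov}(\tilde g)\le V_t$. Cauchy–Schwarz gives the bound on $|P_{t+w}y|$.

Finally, $w^{-1}\sum_sr_s$ estimates $c^\top g$ with mean squared error $O(1/w+\delta)=O(\delta)$. This bounds $p_{t+w}(c)$. ∎

Alignment converts this statement about actions into one about the updates of the estimate. For $0\le k<w$, define
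$$
\omega_k=\frac2w\min\{k+1,\ w-1-k\},\qquad Z_t=\sum_s\omega_{s-t}\,\xi_s .
$$
Then $0\le\omega_k\le1$ and $\sum_k\omega_k^2\ge w/6$.

**Lemma 9 (The estimate moves in known directions).** $\big\langle|P_{t+w}Z_t|\,|Z_t|\big\rangle\lesssim\delta\bar\theta$.

*Proof.* Apply Lemma 8 with $\pi_s=-2\alpha_s/w$ on the first half of the window and $\pi_s=2\alpha_s/w$ on the second half. Since $\alpha_sx_s=m_s-\eta_s$, the vector $y$ is the difference between the two half-window averages of $m_s-\eta_s$.

For $m_s$ alone, this difference equals $\sum_s\omega_{s-t}(m_{s+1}-m_s)$. Also $m_{s+1}-m_s=\xi_s-\varepsilon A_{z_s}(m_s+\xi_s)$. By (7),
$$
|y-Z_t|\lesssim\sqrt{\kappa\delta}+\frac1w\sum_s\big(\rho_s+\delta|m_s+\xi_s|\big).
$$
Using $p_{t+w}\le p_t+C\delta\lesssim1$, we obtain
$$
\begin{gathered}
|P_{t+w}Z_t|\lesssim\sqrt{\kappa\delta}\,p_t+N_t,\\
N_t=\delta+\Lambda\big(\delta+\sqrt{\delta V_t}\big)+\frac1w\sum_s\big(\rho_s+\delta|m_s+\xi_s|\big).
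\end{gathered}
$$

The bound on $\alpha_s$ gives $\Lambda^2\lesssim w^{-1}\sum_s(1+|m_s|^4+\rho_s^2)$, so $\langle\Lambda^2\rangle\lesssim1$. By (10) and $V_t\lesssim1$, we have $\mathbb E|m_s-m_t|^4\lesssim\mathbb EV_t+\delta^4$. Writing $m_s=m_t+(m_s-m_t)$ and using Lemma 7(a), we get
$$
\langle\Lambda^2V_t\rangle\lesssim\langle(1+|m_t|^4)V_t\rangle+\delta^4+\langle\rho_t^2\rangle\lesssim(1+\ell)\delta .
$$
Consequently $\langle N_t^2\rangle\lesssim(1+\ell)\delta^2$.

Cauchy–Schwarz, (10), and Lemma 7 now give
$$
\langle N_t|Z_t|\rangle\lesssim(1+\ell)\delta^{3/2}\le\delta\theta,\qquad
\langle p_t|Z_t|\rangle\le\sqrt{\tau\langle p_tV_t\rangle}\lesssim\sqrt\delta\,(\tau+\theta).
$$
The required average is therefore $O(\delta\theta+\delta\sqrt\kappa\,\tau)$. ∎

### B.4 Passing from One Direction to the Next

Set
$$
\Psi(v)=(\tau_j(v)+\bar\theta)^{1/4}(\tau+\bar\theta)^{3/4}\ \ge\ \bar\theta .
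$$
The two exponents sum to one. This is why iterating the next two lemmas changes the constants without changing the rate.

**Lemma 10 (Effect of observations on the squared covariance).** *Let $Y_t=v^\top\{P_t^2-(P_t^+)^2\}u$. Then $|\langle\iota_tY_t\rangle|\lesssim\varepsilon\Psi(v)$.*

*Proof.* We have $Y_s=v^\top(P_sD_s+D_sP_s-D_s^2)u$. In particular,
$$
\sum_s|Y_s|\lesssim(p_t+\delta)^2.\tag{12}
$$
Every positive semidefinite matrix $D$ satisfies $|Dv|^2\le(v^\top Dv)\operatorname{tr}D$. Hence both $|D_{t,s}v|$ and, by Cauchy–Schwarz, $\sum_s|D_sv|$ are at most $\sqrt{V_t(v)V_t}$. Together with (8), this gives
$$
\sum_s\big|Y_s-v^\top(P_tD_s+D_sP_t)u\big|\lesssim V_t(v)^{1/2}V_t^{3/2}+\delta V_t .\tag{13}
$$

Given $\mathcal F_t$, the matrices $\sum_s\omega_{s-t}^2D_s$ and $Z_tZ_t^\top$ have the same expectation. Both $\iota_t$ and $P_t$ are $\mathcal F_t$-measurable, so
$$
\Big\langle\iota_t\sum_s\omega_{s-t}^2\,v^\top(P_tD_s+D_sP_t)u\Big\rangle
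=\big\langle\iota_t\,v^\top(P_tZ_tZ_t^\top+Z_tZ_t^\top P_t)u\big\rangle .
$$
Substitute $P_t=P_{t+w}+D_{t,t+w}+O(\delta)$ on the right. The absolute value of the integrand is at most a constant times
$$
|P_{t+w}Z_t||Z_t|+\iota_t\sqrt{V_t(v)V_t}\,|Z_t|^2+\iota_tV_t|Z_t||v^\top Z_t|+\delta|Z_t|^2 .\tag{14}
$$

Lemma 9 bounds the average of the first term. Consider next the two middle terms of (14), and the first term on the right of (13) multiplied by $\iota_t$. By Hölder's inequality, (10), and Lemma 7, each has average at most
$$
C\langle\iota_tV_t(v)^2\rangle^{1/4}\langle V_t^2\rangle^{3/4}\lesssim\delta\Psi(v).
$$
The remaining terms have average $O(\delta\langle V_t\rangle)=O(\delta\theta)$. We conclude that
$$
\Big|\sum_{k<w}\omega_k^2\langle\iota_tY_{t+k}\rangle\Big|\lesssim\delta\Psi(v).
$$

By (9) and (12), replacing $\iota_t$ by $\iota_{t+k}$ changes this sum by $O(\delta\bar\theta)$. By (5) and (12),
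$$
\langle\iota_{t+k}Y_{t+k}\rangle=(1-b)^{-k}\langle\iota_tY_t\rangle+O\big(b(p_*+\delta)^2\big).
$$
These errors sum to $O(\delta\theta)$. Divide by $\sum_k\omega_k^2(1-b)^{-k}\ge w/6$ and use $\delta/w=\varepsilon$. ∎

**Lemma 11 (Propagation).** $\tau_j(Q_jv)\lesssim\Psi(v)$.

*Proof.* On $\{z_t=j\}$, squaring the covariance update in (3) gives
$$
P_{t+1}^2=(1-4a_j\varepsilon)(P_t^+)^2+\varepsilon(Q_jP_t^++P_t^+Q_j)+O(\varepsilon\chi p_t^2+\varepsilon^2).
$$
Put $u=Q_jv$ and $G_t=v^\top P_t^2u$, and take $Y_t$ from Lemma 10. We have $v^\top Q_jP_t^+u=p_t(u)-u^\top D_tu$ and $|P_t^+v|\le\sqrt{p_t(v)p_t}$. Therefore, on $\{z_t=j\}$,
$$
p_t(u)\le\frac{G_{t+1}-G_t+Y_t}{\varepsilon}+C\Big(\sqrt{p_t(v)p_t}+\chi p_t^2+V_t+\varepsilon\Big).
$$

Multiply by $\iota_t$ and average. Since $\tau_j(v)\lesssim\tau$, the last group contributes $O(\sqrt{\tau_j(v)\tau}+\bar\theta)=O(\Psi(v))$. Lemma 10 handles $Y_t$.

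For the increment of $G_t$, (9) and (6) give
$$
\varepsilon^{-1}|\langle\iota_t(G_{t+1}-G_t)\rangle|\lesssim\bar\theta+\ell\langle\iota_t|G_t|\rangle+\ell p_*^2 .
$$
Finally, $|G_t|\lesssim p_t(v)^{1/2}p_t^{3/2}$. Hölder's inequality and Lemma 7 yield
$$
\ell\langle\iota_t|G_t|\rangle\lesssim\big(\ell\langle\iota_tp_t(v)^2\rangle\big)^{1/4}\big(\ell\langle p_t^2\rangle\big)^{3/4}\lesssim\Psi(v).\qquad∎
$$

**Lemma 12 (Discounted tracking).** *Under Assumption 1, there are constants $\kappa,\chi_0>0$ such that the hypotheses of B.1 and $\chi\le\chi_0\max\{1,\ell\}$ imply $\tau\lesssim\theta$.*

*Proof.* Put
$$
y_{j,i}=\frac{\tau_j(Q_j^ic)+\bar\theta}{\tau+\bar\theta}.
$$
The first $w$ dates have total weight at most $\ell\delta$. Lemma 8 therefore gives $\tau_j(c)\lesssim\delta+\ell\delta\le\theta$, so $y_{j,0}\lesssim\bar\theta/(\tau+\bar\theta)$. Lemma 11 gives $y_{j,i+1}\lesssim y_{j,i}^{1/4}$.

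By Assumption 1, $p_t\lesssim\sum_{i<d}p_t(Q_j^ic)$ for each $j$. Hence
$$
1\lesssim\sum_j\sum_{i<d}y_{j,i}\lesssim\Big(\frac{\bar\theta}{\tau+\bar\theta}\Big)^{4^{1-d}} .
$$
Thus $\tau\le C_1\bar\theta$ for a constant $C_1\ge1$.

By $p_t\lesssim1$ and Lemma 7(b), $\max\{1,\ell\}\langle p_t^2\rangle\le C_2(\tau+\theta)$. Choose $\sqrt\kappa=1/(4C_1)$ and $\chi_0=1/(4C_1C_2)$. Then
$$
\tau\le C_1\theta+\tfrac14(\tau+\theta)+\tfrac14\tau ,
$$
which proves the claim. ∎

### B.5 Proof of Theorem 5

The first $t_0$ rounds contribute $O(t_0/T)=O(\sqrt\varepsilon)$ to the average. After round $T$, extend the design by $x_t=m_t$ and $\alpha_t=1$, so that $\eta_t=0$. Relabel round $t_0+1$ as round one, and take $p_*=\operatorname{tr}P_1+C\sqrt\varepsilon$, where $P_1$ is the original initial covariance.

Choose $b=1/T$ if $\chi\le\chi_0$, and $b=1/T+\varepsilon\chi/\chi_0$ otherwise. Then
$$
\ell\lesssim1,\qquad bT\ge1,\qquad \chi\le\chi_0\max\{1,\ell\},\qquad (1-b)^{-T}\le e^{2bT}\lesssim\Gamma_T .
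$$

Put $\Delta'=\Delta\sqrt{bT}$, and let $w$ be the least even integer with $\varepsilon w\ge\Delta'/\kappa$. Then $\delta\asymp\Delta'$. The choice $\rho_t^2=(|\eta_t|^2-\Delta')_+$ satisfies (7), because $\langle\rho_t^2\rangle\le bT\Delta^2\le\delta^2$.

If $\delta\le\min\{1,1/(2\ell)\}$, Lemma 12 gives $\tau\lesssim\sqrt{\Delta'}+\ell p_*^2$. Otherwise $\Delta'\gtrsim1$, and the same bound follows from $\tau\lesssim1$. Therefore
$$
\frac1T\sum_{t\le T}\mathbb Ep_t\le\frac{(1-b)^{-T}\tau}{bT}\lesssim\Gamma_T\Big(\sqrt\Delta+\frac{p_*^2}{\varepsilon T}\Big).
$$
Substituting $p_*$ completes the proof. ∎

## Appendix C. Hidden Regimes and Greedy Regret

### C.1 The Two Posterior Means Are Close

The router aligns its action with $\hat g_t$, whereas Theorem 5 concerns $m_t$. The target's noise level reveals the regime except near a switch. We show that each ambiguous date has little influence on the estimate, without assuming any excitation.

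**Lemma 13.** *Suppose the $\sigma_j$ are distinct, and the router satisfies $|x_s|\le1+2|\hat g_s|$. Let $q=\lceil L\rceil+2$. For every $t>t_0$,*
$$
\|\hat g_t-m_t\|_q:=\big(\mathbb E|\hat g_t-m_t|^q\big)^{1/q}\lesssim\varepsilon^{1/4}L^4 .
$$

*Proof.* Given $\mathcal P_t$, draw an independent copy $z'$ of the regime path. Let $\mu$ and $\mu'$ be the posterior mean paths of $(g_1,\dots,g_t)$ under $z$ and $z'$. Then $m_t=\mu_t$ and $\hat g_t=\mathbb E[\mu'_t\mid\mathcal F_t]$. By Jensen's inequality, it suffices to bound $\|\mu'_t-\mu_t\|_q$.

**Influence of one date.** Fix a unit vector $u$. Using the bilinear form associated with $\mathcal E_t$ under $z$, define a path $\gamma$ by $\mathcal E_t(\phi,\gamma)=u^\top\phi_t$ for all $\phi$. Put
$$
\lambda_0=P_1^{-1}\gamma_1,\qquad \lambda_s=(\varepsilon Q_{z_s})^{-1}(\gamma_{s+1}-F_s\gamma_s).
$$
Comparing the coefficients of each $\phi_s$ gives
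$$
\lambda_{s-1}=F_s^\top\lambda_s-H_s^\top H_s\gamma_s\quad(1\le s<t),\qquad\lambda_{t-1}=u.\tag{15}
$$

Write $E_s=\mathcal E_s(\gamma)$. Induction using (15) gives $E_s=\lambda_{s-1}^\top\gamma_s$. By (4), $|\gamma_s|^2\lesssim E_s$. It follows that $E_s\lesssim|\lambda_{s-1}|^2$, and in particular $E_t\lesssim1$. Moreover,
$$
E_{s+1}-E_s\gtrsim\varepsilon|\lambda_s|^2\gtrsim\varepsilon E_{s+1}.
$$
Hence $E_s\lesssim e^{-\varepsilon(t-s)/C}$.

For $s<t$, choose an interval $W\subseteq[1,t-1]$ of $t_0$ dates containing $s$. Put $K_s=1+\max_{i\in W}|x_i|$ and $E=E_{1+\max W}\lesssim e^{-\varepsilon(t-s)/C}$. The definition of the energy gives
$$
\sum_{i\in W}\big(|H_i\gamma_i|^2+\varepsilon|\lambda_i|^2\big)+\max_{i\in W}|\gamma_i|^2\lesssim E .
$$
The definition of $\lambda_i$ and (15) give
$$
|\gamma_{i+1}-\gamma_i|\lesssim\varepsilon(|\lambda_i|+|\gamma_i|),\qquad
|\lambda_i-\lambda_{i-1}|\lesssim\varepsilon|\lambda_i|+K_s|H_i\gamma_i| .
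$$
Every sequence $f$ on $W$ satisfies
$$
|f_s|^2\le\frac2{t_0}\sum_{i\in W}|f_i|^2+2t_0\sum_{i,\,i+1\in W}|f_{i+1}-f_i|^2 .
$$
Applying this to $c^\top\gamma_i$ and to $\sqrt\varepsilon\,\lambda_i$ yields
$$
|c^\top\gamma_s|+\sqrt\varepsilon\,(|\lambda_s|+|\gamma_s|)\lesssim\varepsilon^{1/4}K_s\,e^{-\varepsilon(t-s)/C}.\tag{16}
$$

**Changing the regime path.** Let $J_z$ be the negative log posterior density of the state path under $z$. It is quadratic, its Hessian form is $\mathcal E_t$, and its minimizer is $\mu$. Since $\mu'$ minimizes $J_{z'}$,
$$
u^\top(\mu'_t-\mu_t)=\nabla J_z(\mu')\cdot\gamma=\nabla(J_z-J_{z'})(\mu')\cdot\gamma .
$$
Only dates $s<t$ with $z_s\ne z'_s$ contribute. With $F'_s=I-\varepsilon A_{z'_s}$, the contribution of such a date is
$$
\begin{aligned}
&(\sigma_{z'_s}^{-2}-\sigma_{z_s}^{-2})(r_s-c^\top\mu'_s)\,c^\top\gamma_s+\lambda_s^\top(\mu'_{s+1}-F_s\mu'_s)\\
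&\qquad-(\gamma_{s+1}-F'_s\gamma_s)^\top(\varepsilon Q_{z'_s})^{-1}(\mu'_{s+1}-F'_s\mu'_s).
\end{aligned}
$$
Define
$$
U_s=|r_s-c^\top\mu'_s|+\varepsilon^{-1/2}|\mu'_{s+1}-F'_s\mu'_s|+|\mu'_s| .
$$
Since $F_s-F'_s=O(\varepsilon)$, the contribution is at most $CU_s$ times the left side of (16). Taking the supremum over $u$ gives
$$
|\mu'_t-\mu_t|\lesssim\varepsilon^{1/4}\sum_{s<t}\mathbf 1\{z_s\ne z'_s\}\,U_sK_s\,e^{-\varepsilon(t-s)/C}.\tag{17}
$$

**Counting ambiguous dates.** Partition the past into blocks of $\lceil1/\varepsilon\rceil$ dates, working backward from $t$. The observed history has the same joint law with $z'$ as with $z$. Thus the three terms of $U_s$ are distributed as norms of conditional expectations of $\sigma_{z_s}n_s$, $Q_{z_s}^{1/2}\zeta_s$, and $g_s$.

It follows that $\|U_s\|_{3q}\lesssim\sqrt L$. The hypothesis on the router gives the same bound for $\|x_s\|_{3q}$. Since $(C/\varepsilon)^{1/(3q)}\lesssim1$, the maxima of $U_s$ and $K_s$ over a block also have $3q$-norm $O(\sqrt L)$.

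To count mismatches, put $k=\lceil C_3L^2\rceil$. For each $s<t$, choose an interval of $2k$ dates in $[1,t-1]$ containing $s$, and split it into $k$ adjacent pairs. Average $(r_{i+1}-r_i)^2/2$ over these pairs. Let $\hat z_s$ be the regime whose variance $\sigma_j^2$ is nearest to this average.

Suppose the regime is constant on the interval. Given the regimes, each $c^\top(g_{i+1}-g_i)$ is Gaussian with mean and variance $O(\varepsilon)$. Its absolute value exceeds $\varepsilon^{1/4}$ with probability at most $Ce^{-1/(C\sqrt\varepsilon)}$. The noise differences are independent Gaussians, and the $\sigma_j$ are distinct. Chi-squared concentration therefore bounds the probability that $\hat z_s\ne z_s$ by $Ce^{-k/C}$.

For large $C_3$, the number of such errors in a block has $3q$-norm at most
$$
(2/\varepsilon)\,\big(Ce^{-k/C}/\varepsilon\big)^{1/(3q)}\lesssim1 .
$$
Each switch affects the intervals of at most $4k$ dates. The number of switches within $2k$ dates of a block is stochastically dominated by a binomial variable with bounded mean, so its $3q$-norm is $O(q)$.

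The number of dates in a block with $\hat z_s\ne z_s$ thus has $3q$-norm $O(L^3)$. The same holds with $z'$ in place of $z$, because $\hat z$ is $\mathcal P_t$-measurable. It therefore holds for the number of dates with $z_s\ne z'_s$.

By Hölder's inequality, the $i$th block contributes $O(\varepsilon^{1/4}L^4e^{-i/C})$ to the $q$-norm of (17). Summing over blocks proves the lemma. ∎

### C.2 Proof of Theorem 1

Since $0\in\mathcal X_t$, the greedy action satisfies $|x_t-\hat g_t|\le|\hat g_t|$. Hence $|x_t|\le2|\hat g_t|$, and Lemma 13 applies. Also $|x_t-\hat g_t|\le h$ whenever $|\hat g_t|\le L$.

Take $\alpha_t=1$ and $\Delta=C_4(\sqrt\varepsilon L^8+h^2)$. Choose $C_4\ge4$ large enough that $\sqrt\Delta/2\ge e\,\|\hat g_t-m_t\|_q$ for all $t>t_0$. Then
$$
(|\eta_t|^2-\Delta)_+\le2\big(|\hat g_t-m_t|^2-\Delta/4\big)_++2|\hat g_t|^2\mathbf 1\{|\hat g_t|>L\}.
$$
For $t>t_0$, the first term has expectation at most
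$$
2(\Delta/4)^{1-q/2}\,\mathbb E|\hat g_t-m_t|^q\le\Delta e^{-q}/2\le\Delta\varepsilon/2 .
$$
The second has expectation at most $Ce^{-L^2/C}\le\varepsilon/2$, because $\hat g_t$ is sub-Gaussian. Their sum is at most $\Delta^2$, so Theorem 5 applies.

Finally, $\mathbb E|x_t-g_t|^2=\mathbb E|\eta_t|^2+\mathbb Ep_t$. The first term averages to at most $\Delta+\Delta^2+Ct_0/T\lesssim\sqrt\Delta$. This proves (2). When $M=1$, we have $\hat g_t=m_t$, and $\Delta=4(\sqrt\varepsilon+h^2)$ suffices. ∎

### C.3 Proof of Corollary 6

(i) The greedy action is $\hat g_t/|\hat g_t|$, or any point of the ball if $\hat g_t=0$. Take $\alpha_t=|\hat g_t|\le|m_t|+|\eta_t|$, where $\eta_t=m_t-\hat g_t$. Lemma 13 and Theorem 5 apply as above and bound the average of $\mathbb E|g_t-\hat g_t|^2$ by $C\mathcal B$. The regret at round $t$ is at most $2|g_t-\hat g_t|$, and Cauchy–Schwarz gives the claim.

(ii) The greedy action minimizes $(1+x^\top m_t)^2+x^\top(P_t+I)x$. Comparison with $x=0$ gives $|x_t|\le1$. The first-order condition gives
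$$
m_t=\alpha_t(x_t+P_tx_t),\qquad \alpha_t=-1-m_t^\top(P_t+I)^{-1}m_t .
$$
Thus $|\alpha_t|\le1+|m_t|^2$ and $\eta_t=\alpha_tP_tx_t$.

Observing both channels removes at least as much covariance as observing the expert alone. Hence $|P_tx_t|^2\le(1+x_t^\top P_tx_t)\operatorname{tr}D_t$, and so $|\eta_t|^2\lesssim(1+|m_t|^2)^2\operatorname{tr}D_t$. Summing (11) with $w=1$ gives $\sum_{t\le T}\mathbb E|\eta_t|^2\lesssim\varepsilon T$. Theorem 5 applies with $\Delta=C\sqrt\varepsilon$.

Apart from the noise variance, the clairvoyant cost is $f(g_t)$, where $f(g)=1/(1+|g|^2)$. Comparison with the action $-m_t/(1+|m_t|^2)$ bounds the greedy conditional cost by $f(m_t)+p_t$. Since $f$ has a bounded Hessian, $\mathbb E[f(g_t)\mid\mathcal F_t]\ge f(m_t)-Cp_t$. The conditional regret is therefore $O(p_t)$. ∎

## Appendix D. Lower Bounds

### D.1 Proof of Proposition 2

Let $\mathcal K$ be the subspace, and let $g_t^\perp$ be the projection of the state onto $\mathcal K^\perp$. All the matrices in the statement are block diagonal for $\mathcal K\oplus\mathcal K^\perp$. Given the regimes, the process $g^\perp$ is therefore centered and independent of the component in $\mathcal K$ and of the observation noises.

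Suppose $x_1,\dots,x_{t-1}\in\mathcal K$. The history is then a function of the regimes, the component in $\mathcal K$, and the observation noises. Hence $\mathbb E[g_t^\perp\mid\mathcal P_t]=0$, and $x_t=\hat g_t\in\mathcal K$. By induction, every action lies in $\mathcal K$.

For $t\ge1/(2\varepsilon)$, it follows that $\mathbb E|x_t-g_t|^2\ge\mathbb E|g_t^\perp|^2\ge1/C$. Averaging over $t\le T$ proves the claim. ∎

### D.2 Proof of Theorem 3

We have
$$
R_T=S_T+\frac1T\sum_t\mathbb E|g_t-\hat g_t|^2\ge S_T+\frac1T\sum_t\mathbb Ep_t .
$$
Put $Y=\sqrt\varepsilon+S_T$. Since $R_T\ge S_T$ and $\sqrt{\varepsilon/Y}\le1$, we may assume that $R_T$ is below a small constant. We construct a perturbation of the state that both channels nearly miss, and apply (4).

**The estimate moves slowly.** We can write $\hat g_{s+1}-\hat g_s=\hat\xi_s-\varepsilon\,\mathbb E[A_{z_s}g_s\mid\mathcal P_s]$, where $\hat\xi_s$ is a martingale difference. Telescoping $\mathbb E|\hat g_s|^2$ gives
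$$
\sum_{s<T}\mathbb E|\hat\xi_s|^2\lesssim1+\varepsilon T\lesssim\varepsilon T .
$$
Hence, for every $k\le t_0$,
$$
\sum_{k<s\le T}\mathbb E|\hat g_s-\hat g_{s-k}|^2\lesssim T\sqrt\varepsilon .\tag{18}
$$
Let $\bar g_s$ be the average of $\hat g_{s-t_0+1},\dots,\hat g_s$, and put
$$
U_s=\varepsilon^{-1}|\bar g_{s+1}-\bar g_s|^2+|x_s-\bar g_s|^2 .
$$
Since $\bar g_{s+1}-\bar g_s=(\hat g_{s+1}-\hat g_{s+1-t_0})/t_0$, inequality (18) gives $\sum_{t_0\le s<T}\mathbb EU_s\lesssim TY$.

**A nearly invisible path.** As $d\ge3$, there are orthonormal vectors $e_1,e_2$ orthogonal to $c$. Let $\Omega=e_1e_2^\top-e_2e_1^\top$ and $N=\lceil(\varepsilon Y)^{-1/2}\rceil\le2\varepsilon^{-3/4}$. Draw $t$ uniformly from the integers in $(T/2,T]$, independently of everything else. For a suitable $C$, each of the following events has probability at least $0.9$.

1. $\sum_{s=t-N}^{t-1}U_s\le CNY$. This follows from Markov's inequality.
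2. $|\hat g_s|\le C$ for all $t-N-t_0\le s\le t$. The interval is shorter than $1/\varepsilon$, so the summed absolute drift and the martingale part have bounded second moments. Doob's inequality gives the claim.
3. $|\Omega\bar g_t|\ge1/C$. The pair $(e_1^\top g_t,e_2^\top g_t)$ has a bounded density, while $\mathbb E|\bar g_t-g_t|^2\lesssim\sqrt\varepsilon+R_T$ is small.

Define $\phi_s=0$ for $s\le t-N$, and
$$
\phi_s=\frac{s-t+N}{N}\,\Omega\bar g_s\qquad\text{for }t-N<s\le t .
$$
Then $c^\top\phi_s=0$. By skew symmetry, $x_s^\top\phi_s=(x_s-\bar g_s)^\top\phi_s$.

On the second event, $|\phi_{s+1}-F_s\phi_s|\lesssim N^{-1}+\varepsilon+|\bar g_{s+1}-\bar g_s|$. On the intersection of all three events, therefore,
$$
\mathcal E_t(\phi)\lesssim\frac1{N\varepsilon}+N\varepsilon+\sum_{s=t-N}^{t-1}U_s\lesssim\sqrt{Y/\varepsilon},\qquad|\phi_t|\gtrsim1 .
$$
By (4), $p_t\gtrsim\sqrt{\varepsilon/Y}$ with probability at least $0.7$. Taking expectations proves the theorem. ∎

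### D.3 Proof of Corollary 4

For the full pool, the greedy router has $S_T=0$, so Theorem 3 gives $R_T\gtrsim\varepsilon^{1/4}$.

In (i), $\chi=0$. If Assumption 1 holds, Theorem 1 gives the matching upper bound for $T\ge\varepsilon^{-5/4}$. If it fails, the span of the vectors $Q_1^ic$ is a proper $Q_1$-invariant subspace. The stationary law has $m_1=0$ and $P_1$ proportional to $Q_1$, so Proposition 2 gives $R_T\gtrsim1$. The bound $R_T\lesssim1$ follows from the bounded second moment of $g_t$.

In (ii), $\Gamma_T\lesssim1$ and $(\operatorname{tr}P_1)^2/(\varepsilon T)\le T^{-1/4}$. Multiplying the bounds of Theorems 1 and 3 by $T$ proves the claim. ∎
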